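\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry,enumitem}
\setenumerate[1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\un}{\underline{n}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title[]{Machine-Learned Proxies without Continuity:\\ The Exact Scope of Unconditional Optimal Transport}
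\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For moment models with a machine-learned proxy and an unlinked validation sample, Li (2026a) characterizes the identified set by an unconditional optimal transport criterion. That theorem requires a continuous moment function, which excludes quantile and threshold moments. We determine what the criterion describes for every Borel moment function for which it is finite. It is exact for every linking variable if and only if the moment function is virtually continuous. We also give necessary and sufficient conditions on the data under which it is exact, or exact up to closure, for every moment function. When these conditions fail, the criterion can be far from sharp, yet it still marks the limit of what can be learned. For bounded moments and under mild conditions, we construct a test that has finite-sample level and rejects every parameter value excluded by the criterion, at the optimal exponential rate. Conversely, no uniformly valid test can reject a value admitted by the criterion under all smooth recalibrations of the proxy.

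\bigskip
\noindent\textbf{Keywords:} machine learning proxies, data combination, partial identification, optimal transport, virtual continuity, finite-sample inference.
\end{abstract}

\maketitle

\section*{Introduction}

Many variables in empirical economics are now predicted from text or images. A researcher may observe covariates $W$ and a prediction, while the variable $Z$ in the economic model is recorded only in a separate validation sample that lacks $W$. Li (2026a) proposes to use the prediction as a link between the two samples. The main theorem of that paper states that a parameter belongs to the identified set if and only if a max--min criterion is nonpositive. The inner problem is a single unconditional optimal transport (OT) problem, in which each sample carries its own copy of the link and disagreement between the copies is penalized.

The theorem assumes that the moment function is jointly continuous and has a continuous separable envelope, and that the link is Euclidean with finite first moments. Continuity is a substantive restriction. It fails for quantile regression and for probabilities that one variable exceeds another. Nor can it simply be dropped: in Example~\ref{ex:gap} below, a probability is point identified, while the criterion admits the whole unit interval.

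In this paper, we determine when the characterization holds and what the criterion means when it does not. Our starting point is a description of the criterion that needs no continuity. It admits a parameter exactly when, for every finite-valued summary of the link, the moment conditions can be met to arbitrary accuracy (Theorem~\ref{thm:coarse}).

The first contribution is to replace the sufficient conditions of Li (2026a, Theorem~1) by necessary and sufficient ones. For given marginals of $W$ and $Z$, the criterion is exact for every link if and only if the moment function is virtually continuous (Theorem~\ref{thm:function}). This class contains every function that is continuous in one argument and measurable in the other, and every measurable function when $Z$ is discrete. For given data, the criterion is exact up to closure for every moment function if and only if an absolute continuity condition holds (Theorem~\ref{thm:data}). The link may take values in any Polish space and needs no moments.

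The second contribution is to show that the criterion, whether or not it is sharp, describes what can be learned from samples. Li (2026a, Theorem~2) proves asymptotic size control for continuous moments. We give a test with finite-sample level for all bounded Borel moments, whose $p$-value decays exponentially at every parameter that the criterion excludes (Theorem~\ref{thm:test}). A finite-sample converse shows that neither the excluded set nor the exponent can be improved (Theorem~\ref{thm:converse}). The converse applies even to parameters outside the identified set.

We draw on two lines of work. One uses OT for partial identification. Fan, Park, Pass and Shi (2025) characterize the identified set by conditional OT. The device of duplicating the link comes from Li and Henry (2025). Lin, Gao, Blanchet and Glynn (2025) show that a penalized problem of this kind converges to conditional OT for smooth costs and marginals with densities. Virtual continuity is due to Vershik, Zatitskiy and Petrov (2014), who relate it to approximation by step functions and to Kantorovich duality. The last two steps of our proof of Theorem~\ref{thm:function} are close to their theory. The connection with conditional couplings is what we add.

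The other line concerns inference. Ji, Lei and Spector (2023) obtain validity from weak duality, and arXiv:2612.42314 uses dual potentials in sequential inference for discrete transport problems. Our statistic is a mixture of betting products, as in Waudby-Smith and Ramdas (2024). The duality between growth rates and relative entropy appears in Honda and Takemura (2010), Larsson, Ramdas and Ruf (2025), and Ram, Larsson, Ruf and Ramdas (2026). Kitamura (2001) and Canay (2010) study large-deviation optimality in moment models. Our converse is in the tradition of Bahadur and Savage (1956) and Shah and Peters (2020).

Apart from Li (2026a), two papers are closest to ours. Its revision, Li (2026b), works with a one-sided dual and allows the two populations to differ; we address that setting in Section~\ref{sec:ext}. Li (2026c) shows, for models with support and moment restrictions, that an identified set cannot be distinguished in finite samples from its moment closure. With two samples and a continuous link, we find that the indistinguishable set can be much larger than the moment closure, and we identify it.

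Section~\ref{sec:frame} sets out the framework. Sections~\ref{sec:id} and~\ref{sec:inf} treat identification and inference, Section~\ref{sec:ext} gives an extension, and Section~\ref{sec:disc} concludes. Proofs are in the appendix.

\subsection*{Notation}
All spaces are Polish and all measures are Borel. We write $\Pi(\mu,\nu)$ for the set of couplings of $\mu$ and $\nu$, which is convex and weakly compact. A \emph{subcoupling} is a measure whose marginals are at most $\mu$ and $\nu$. The total mass of a measure $\gamma$ is $|\gamma|$, and $\TV(P,Q)\coloneqq\sup_A|P(A)-Q(A)|$. Relative entropy is $\KL$, and $\kl(\beta,\alpha)$ is its value for two Bernoulli laws. A \emph{coarsening} is a Borel map with finite range; its level sets are its \emph{cells}. A sequence of coarsenings is \emph{generating} if each is a function of the next and together they separate points. Such sequences exist and generate the Borel $\sigma$-field.

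\section{Analytical Framework and Examples}\label{sec:frame}

The model is $\E[q(W,Z;\theta_0)]=0$, where $q(\cdot;\theta):\cW\times\cZ\to\R^d$ is known. The link $T\in\cT$ collects the proxy and any stratifying variables, and may be the raw input itself. The downstream sample identifies the law $F$ of $(W,T)$, and the validation sample identifies the law $G$ of $(Z,T)$. Let $\mu$ and $\nu$ be the laws of $W$ and $Z$.

\begin{assumption}[Compatibility]\label{as:comp}
$F$ and $G$ have the same marginal $\rho$ on $\cT$.
\end{assumption}

\begin{assumption}[Integrability]\label{as:int}
$q(\cdot;\theta)$ is Borel and is integrable under every element of $\Pi(\mu,\nu)$.
\end{assumption}

Let $\cH(F,G)$ be the set of laws of $(W,Z,T)$ with marginals $F$ and $G$. We suppress $\theta$ when it is fixed.

\begin{definition}[Identified set]
Put $M(F,G)\coloneqq\{\E_H[q]:H\in\cH(F,G)\}$. The identified set $\Theta_I(F,G)$ consists of the values $\theta$ for which $0\in M(F,G)$.
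\end{definition}

Let $\cH'(F,G)$ be the set of laws of $(W,T,Z,T')$ with $(W,T)\sim F$ and $(Z,T')\sim G$. Fix a continuous penalty $\delta:\cT\times\cT\to[0,\infty)^{d_\delta}$ that vanishes exactly on the diagonal and is integrable under every element of $\Pi(\rho,\rho)$. A bounded metric always qualifies. Li (2026a) takes $\delta=(|t_j-t'_j|)_j$. With $\tilde q\coloneqq(q,\delta)$, and $\mathbb B$ a compact convex neighborhood of the origin, the criterion is
\begin{equation}\label{eq:crit}
\mathcal D(\theta)\coloneqq\max_{\lambda\in\mathbb B}\ \inf_{H'\in\cH'(F,G)}\E_{H'}[\lambda^\top\tilde q],
\qquad
\Theta_U(F,G)\coloneqq\{\theta:\mathcal D(\theta)\le0\}.
\end{equation}
Assumption~\ref{as:int} says only that the expectations in \eqref{eq:crit} exist and are finite. It follows from the envelope condition of Li (2026a), whose main theorem asserts $\Theta_U=\Theta_I$ for continuous $q$.

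\begin{example}[Quantile regression]\label{ex:qr}
Let $W=(Y,D)$ contain an outcome and controls, and let
\[
q=(Z,D^\top)^\top\big(\tau-\one\{Y\le\theta_1Z+\theta_2^\top D\}\big).
\]
Assumption~\ref{as:int} holds when $Z$ and $D$ have finite means. The function $q$ is discontinuous in $Y$ even when $Z$ is binary.
\end{example}

\begin{example}[Failure at the boundary]\label{ex:bd}
Let $T$ be constant, let $W$ and $Z$ be uniform on $[0,1]$, and let $q=\one\{w\le z\}-\theta$. The coupling $Z=W-\epsilon\bmod1$ gives $\Prob(W\le Z)=\epsilon$. The value $0$ is impossible because $W$ and $Z$ have equal means. Hence $\Theta_I=(0,1]$, while $\Theta_U=[0,1]$.
\end{example}

\begin{example}[Failure in the interior]\label{ex:gap}
Keep this $q$, and let $W=Z=T$ be uniform on $[0,1]$. Then $\Theta_I=\{1\}$. In $\cH'(F,G)$, the choice $T'=T-\epsilon\bmod1$ gives $\Prob(W\le Z)=\epsilon$ and $\E|T-T'|\le2\epsilon$. Mixing it with $T'=T$ and letting $\epsilon\to0$ shows that $\Theta_U=[0,1]$.
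\end{example}

\section{Identification with Validation Data}\label{sec:id}

\subsection{What the criterion computes}
Define
\[
M_U(F,G)\coloneqq\big\{m\in\R^d:(m,0)\in\cl\{\E_{H'}[\tilde q]:H'\in\cH'(F,G)\}\big\}.
\]
The set in the inner braces is convex, and it is bounded by Lemma~\ref{lem:ui}. By separation, $\theta\in\Theta_U$ if and only if $0\in M_U$. Clearly $M\subseteq M_U$.

We call the criterion \emph{exact} if $M=M_U$. Equivalently, the conclusion of Li's theorem holds for $q-m$ for every constant vector $m$. We call it \emph{exact up to closure} if $\cl M=M_U$. In that case $M$ contains the relative interior of $M_U$, so the criterion can err only when $0$ lies on the relative boundary of $M_U$.

For a coarsening $a$ of $\cT$, let $F^a$ and $G^a$ be the laws of $(W,a(T))$ and $(Z,a(T))$.

\begin{theorem}\label{thm:coarse}
Under Assumptions~\ref{as:comp} and~\ref{as:int}, for any generating sequence $(a_k)$,
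\[
M_U(F,G)=\bigcap_{a}\cl M(F^a,G^a)=\bigcap_{k}\cl M(F^{a_k},G^{a_k}),
\]
where $a$ ranges over all coarsenings of $\cT$.
\end{theorem}

In particular, $\Theta_U$ does not depend on the penalty. Like $\Theta_I$, it is unchanged when $T$ is replaced by a one-to-one Borel function of $T$, since such a function has a Borel inverse on its Borel range.

\subsection{A condition on the moment function}

\begin{definition}[Virtual continuity]
The function $q$ is virtually continuous for $(\mu,\nu)$ if, for each $\epsilon>0$, there are compact sets $A$ and $B$ with $\mu(A)>1-\epsilon$ and $\nu(B)>1-\epsilon$ such that the restriction of $q$ to $A\times B$ is continuous.
\end{definition}

Vershik, Zatitskiy and Petrov (2014) call such functions properly virtually continuous.

\begin{theorem}\label{thm:function}
Fix $\mu$, $\nu$ and $q$ satisfying Assumption~\ref{as:int}. The following are equivalent.
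\begin{enumerate}
\item $q$ is virtually continuous for $(\mu,\nu)$.
\item The criterion is exact for every $\cT$ and every compatible $(F,G)$ with marginals $\mu$ and $\nu$.
\item The criterion is exact up to closure for every such $(F,G)$ with $\cT=[0,1]$.
\end{enumerate}
Under \textup{(i)}, the infimum in \eqref{eq:crit} is attained.
\end{theorem}

Continuous functions are virtually continuous, so Theorem~\ref{thm:function} contains Theorem~1 of Li (2026a). It also shows that the continuity hypothesis cannot be weakened beyond (i), even if one settles for closures and scalar proxies.

\begin{remark}\label{rem:car}
Suppose $q$ is Borel in $w$ and continuous in $z$. For compact $B$, the map $w\mapsto q(w,\cdot)|_B$ is Borel into the separable Banach space $C(B;\R^d)$. Lusin's theorem gives a compact $A$ of measure close to one on which this map is continuous, and then $q$ is continuous on $A\times B$. So (i) holds. Likewise, (i) holds for every Borel $q$ if $\nu$ is purely atomic: take $B$ finite and apply Lusin's theorem to the functions $q(\cdot,z)$, $z\in B$. The roles of $W$ and $Z$ can be exchanged. Thus the criterion is exact in Example~\ref{ex:qr} whenever $Z$ is discrete.
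\end{remark}

\subsection{A condition on the data}
When $W$ and $Z$ are both continuously distributed, threshold moments are typically not virtually continuous. We therefore ask for which data the criterion works with every moment function. Let $F_t$ and $G_t$ be the conditional laws of $W$ and $Z$ given $T=t$. Let $\cW_c$ and $\cZ_c$ be the complements of the sets of atoms of $\mu$ and $\nu$, and put
\[
\cT_c\coloneqq\{t:F_t(\cW_c)>0\text{ and }G_t(\cZ_c)>0\}.
\]

\begin{theorem}\label{thm:data}
Fix $(F,G)$ satisfying Assumption~\ref{as:comp}.
\begin{enumerate}
\item The criterion is exact for every $q$ satisfying Assumption~\ref{as:int} if and only if $\rho(\cT_c)=0$.
\item It is exact up to closure for every such $q$ if and only if $F_t\ll\mu$ and $G_t\ll\nu$ for $\rho$-almost every $t\in\cT_c$.
\end{enumerate}
If either condition fails, the corresponding conclusion fails for a bounded scalar $q$.
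\end{theorem}

The condition in (ii) holds when $F$ and $G$ have densities with respect to products of $\sigma$-finite measures, such as Lebesgue and counting measures. It then covers Example~\ref{ex:qr} with a continuous latent regressor. Examples~\ref{ex:bd} and~\ref{ex:gap} violate the conditions in (i) and (ii), respectively.

\section{Inference with Validation Data}\label{sec:inf}

In this section $q(\cdot;\theta)$ is bounded and Borel. We observe independent i.i.d.\ samples $(W_i,T_i)_{i\le n_d}$ from $F$ and $(Z_j,T'_j)_{j\le n_v}$ from $G$. Let $\un\coloneqq\min(n_d,n_v)$ and $r_n\coloneqq(n_d/\un,n_v/\un)$.

\subsection{Certificates and a finite-sample test}
A \emph{certificate} is a pair of bounded Borel functions $\phi(w,t)$ and $\psi(z,t)$ that depend on $t$ only through a coarsening and satisfy, for some $\lambda\in\R^d$,
\begin{equation}\label{eq:cert}
\phi(w,t)+\psi(z,t)\le\lambda^\top q(w,z)\qquad\text{for all }w,z,t.
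\end{equation}
For $r=(r_d,r_v)\in(0,\infty)^2$, it is \emph{$r$-admissible} if $\inf\phi>-r_d$ and $\inf\psi>-r_v$. Define
\[
J_r(\phi,\psi)\coloneqq r_d\,\E_F\log(1+\phi/r_d)+r_v\,\E_G\log(1+\psi/r_v),
\]
and let $I_r=I_r(F,G;\theta)$ be the supremum of $J_r$ over $r$-admissible certificates. It is nonnegative, nondecreasing in each coordinate of $r$, and homogeneous of degree one in $r$. It is unchanged by one-to-one Borel transformations of $T$.

The test has three steps.

\medskip\noindent\textbf{Step 1.} Before seeing the data, fix a sequence of certificates $(\phi_l,\psi_l)_{l\ge1}$, which we call a \emph{library}.

\medskip\noindent\textbf{Step 2.} If the $l$th certificate is $r_n$-admissible, compute
\[
e_l\coloneqq\prod_{i\le n_d}\Big(1+\frac{\un}{n_d}\phi_l(W_i,T_i)\Big)\prod_{j\le n_v}\Big(1+\frac{\un}{n_v}\psi_l(Z_j,T'_j)\Big).
\]
Otherwise set $e_l\coloneqq0$.

\medskip\noindent\textbf{Step 3.} Report $p(\theta)\coloneqq\min\{1,\,1/\sum_l2^{-l}e_l\}$.

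\medskip
Validity needs no further assumption. For power we use the following one.

\begin{assumption}\label{as:lib}
One of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\cZ$ is compact and the functions $q(w,\cdot)$, $w\in\cW$, are equicontinuous.
\item $\mu\ll\mu_0$ and $\nu\ll\nu_0$ for known $\sigma$-finite measures $\mu_0$ and $\nu_0$.
\end{enumerate}
\end{assumption}

Part (a) covers continuous $q$ on compact supports, which is the setting of Li (2026a, Theorem~2). It also covers every bounded Borel $q$ when $\cZ$ is finite. Part (b) allows every bounded Borel $q$. Neither part restricts the link or the conditional laws given the link.

\begin{theorem}\label{thm:test}
Suppose Assumption~\ref{as:comp} holds.
\begin{enumerate}
\item $I_r=0$ if and only if $\theta\in\Theta_U(F,G)$. In that case, for any library, any sample sizes and any $\alpha\in(0,1)$, we have $\Prob(p(\theta)\le\alpha)\le\alpha$.
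\item Under Assumption~\ref{as:lib}, there is a library, depending on neither $(F,G)$ nor the sample sizes, such that
\begin{equation}\label{eq:rate}
\Prob\big(p(\theta)\le e^{-c\,\un}\big)\to1\qquad\text{as }\un\to\infty
\end{equation}
for every $c<I_{(1,1)}$. If $r_n\to r\in[1,\infty)^2$, then \eqref{eq:rate} holds for every $c<I_r$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:lib}
Under Assumption~\ref{as:lib}(a), the library is explicit. Take rational $\lambda$, a term $a_k$ of a generating sequence, and a function $\psi(z,t)$ that on each cell of $a_k$ belongs to a countable dense subset of $C(\cZ)$. Set $\phi(w,t)\coloneqq\min_z\{\lambda^\top q(w,z)-\psi(z,t)\}$. Under (b), we obtain the library from a separability argument. In both cases the theorem remains true if the sum in Step 3 is cut off at any deterministic index that tends to infinity.
\end{remark}

\subsection{The limits of inference}
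Let $\cT=\R^{d_T}$. A \emph{recalibration} is a $C^\infty$ diffeomorphism $h$ of $\cT$. Write $F^h$ and $G^h$ for the laws of $(W,h(T))$ and $(Z,h(T))$. A recalibration changes none of $\Theta_I$, $\Theta_U$ and $I_r$. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ under every compatible pair whose identified set contains $\theta$.

\begin{assumption}\label{as:interior}
The origin is an interior point of the convex hull of $q(\cW\times\cZ;\theta)$.
\end{assumption}

This rules out support restrictions written as moment conditions, and plays the role of irreducibility in Li (2026c).

\begin{theorem}\label{thm:converse}
Let $\cT=\R^{d_T}$, let Assumption~\ref{as:interior} hold, and fix $\eta\in(0,1)$. There is a random recalibration $h$, always within $\eta$ of the identity in the $C^1$ norm, with the following property. For every compatible $(F,G)$, all sample sizes and every test of level $\alpha\in(0,1)$, the rejection probability under $(F^h,G^h)$, averaged over $h$, is a number $\bar\beta$ satisfying
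\begin{equation}\label{eq:conv}
\bar\beta\le\alpha\qquad\text{or}\qquad\kl(\bar\beta,\alpha)\le\un\,I_{r_n}(F,G;\theta).
\end{equation}
If $\cW$ and $\cZ$ are compact and $q$ is continuous, then \eqref{eq:conv} also holds with $h$ equal to the identity.
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $\cT=\R^{d_T}$, and let Assumptions~\ref{as:comp} and~\ref{as:interior} hold.
\begin{enumerate}
\item Let $\theta\in\Theta_U(F,G)$. For any sequence of tests whose levels tend to $\alpha$, there is a recalibration $h$ such that the lower limit of the rejection probability under $(F^h,G^h)$ is at most $\alpha$.
\item Let $r_n\to r\in[1,\infty)^2$. If a sequence of valid $p$-values satisfies \eqref{eq:rate} under $(F^h,G^h)$ for every recalibration $h$, then $c\le I_r$. In the compact continuous case it suffices that \eqref{eq:rate} hold under $(F,G)$.
\end{enumerate}
\end{corollary}

Thus, under Assumptions~\ref{as:lib} and~\ref{as:interior}, $\Theta_U$ is the smallest set that is unaffected by recalibration and whose complement can be consistently rejected by uniformly valid tests. The exponent $I_r$ is optimal. In Example~\ref{ex:gap} the parameter is point identified at $1$, but no valid test rejects $\theta=1/2$ consistently under all recalibrations.

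Li (2026a) asks how much is lost when subvector inference is done by projection. In terms of the exponent, nothing is lost.

\begin{corollary}\label{cor:sub}
Let Assumption~\ref{as:comp} hold, let $\cW$, $\cZ$ and $\Theta_0$ be compact, let $q$ be continuous in $(w,z,\theta)$, and let $r_n\to r\in[1,\infty)^2$. With the library of Remark~\ref{rem:lib}, $\sup_{\theta\in\Theta_0}p(\theta)$ is a valid $p$-value for the hypothesis $\Theta_0\cap\Theta_I\ne\emptyset$. It satisfies \eqref{eq:rate} for every $c<\inf_{\theta\in\Theta_0}I_r(F,G;\theta)$. If $\cT=\R^{d_T}$ and Assumption~\ref{as:interior} holds on $\Theta_0$, no valid $p$-value satisfies \eqref{eq:rate} for a $c$ above this infimum.
\end{corollary}

\section{Extension}\label{sec:ext}

The validation data may determine only a set $\cG$ of candidate laws for $(Z,T)$. If they reveal the marginals of several blocks, as in Li (2026a, Theorem~3), then $\cG$ is convex and weakly compact. In Li (2026b), $\cG$ consists of mixtures of the validation laws given a conditioning variable. This set is convex and weakly compact when, for instance, that variable has compact support and the conditional law is weakly continuous in it. In either case, continuity in the observed variables is unnecessary.

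\begin{proposition}\label{prop:ext}
Let $\cG$ be nonempty, convex and weakly compact, and put $\cH'(F,\cG)\coloneqq\bigcup_{G\in\cG}\cH'(F,G)$. Let $\delta$ be a bounded metric for $\cT$. Suppose $q$ is Borel in $w$, continuous in $z$, and uniformly integrable over $\cH'(F,\cG)$. Then $\theta\in\Theta_I(F,G)$ for some $G\in\cG$ if and only if
\[
\max_{\lambda\in\mathbb B}\ \min_{H'\in\cH'(F,\cG)}\E_{H'}[\lambda^\top\tilde q]\le0 .
\]
\end{proposition}

\section{Discussion}\label{sec:disc}

For applied work, the results permit quantile and threshold moments in the unconditional criterion. The criterion is exact when the latent variable is discrete, and exact up to closure when joint densities exist. In the remaining cases, under the conditions of Section~\ref{sec:inf}, a sharper population characterization would not yield more informative uniformly valid inference unless further restrictions were imposed.

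Our optimality results concern fixed alternatives. We make no claim about power against local alternatives, where the cross-fitted test of Li (2026a) may do better. The converse does not cover tests that are only pointwise valid, or valid only over a restricted class of distributions. Optimal inference under population shift remains open.

\appendix

\section{Preliminary Results}

We use the duality theorem of Kellerer (1984); see also Beiglb\"ock and Schachermayer (2011). For bounded Borel $c$,
\begin{equation}\label{eq:K}
\inf_{H\in\Pi(\mu,\nu)}\E_H[c]=\sup\{\E_\mu\phi+\E_\nu\psi\},
\end{equation}
where the supremum is over integrable Borel pairs with $\phi(w)+\psi(z)\le c(w,z)$ everywhere. The pairs may be taken bounded by $2\|c\|_\infty$. To see this, shift $c$ into $[0,2\|c\|_\infty]$, normalize $\sup\phi=0$, and replace the pair by $\max(\phi,-2\|c\|_\infty)$ and $\max(\psi,0)$.

Let $E$ be Borel with $\sup_HH(E)<\epsilon$. Applying \eqref{eq:K} to $-\one_E$ and adjusting constants gives nonnegative $f,g$ with $f(w)+g(z)\ge\one_E(w,z)$ and $\E_\mu f+\E_\nu g\le\epsilon$. With $A=\{f\ge1/2\}$ and $B=\{g\ge1/2\}$,
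\begin{equation}\label{eq:cover}
E\subseteq(A\times\cZ)\cup(\cW\times B),\qquad\mu(A)+\nu(B)\le2\epsilon .
\end{equation}
Also, a subcoupling $\gamma$ with marginals $\gamma_1,\gamma_2$ and mass below one is dominated by the coupling
\begin{equation}\label{eq:complete}
\gamma+(\mu-\gamma_1)\otimes(\nu-\gamma_2)/(1-|\gamma|).
\end{equation}

\begin{lemma}\label{lem:ui}
Let $f$ be integrable under every element of $\Pi(\mu,\nu)$. Let $\omega_f(\epsilon)$ be the supremum of $\int\|f\|\,d\gamma$ over subcouplings of mass at most $\epsilon$. Then $\omega_f$ is finite and $\omega_f(\epsilon)\to0$ as $\epsilon\to0$. Consequently $f$ is uniformly integrable over $\Pi(\mu,\nu)$, and $\|\E_Hf-\E_Kf\|\le2\omega_f(\TV(H,K))$ for $H,K\in\Pi(\mu,\nu)$.
\end{lemma}

\begin{proof}
If there were couplings $H_k$ with $\E_{H_k}\|f\|\ge2^k$, then $\sum_k2^{-k}H_k$ would violate the hypothesis. So $\omega_f$ is finite.

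Suppose $\int\|f\|d\gamma_k\ge2c>0$ for subcouplings with $|\gamma_k|\to0$. Choose $\eta_k>0$ such that $\gamma_k(E)\le\eta_k$ implies $\int_E\|f\|d\gamma_k\le c$. Pass to a subsequence with $\sum_{j>k}|\gamma_j|\le\eta_k/2$. Let $u_k,v_k\in[0,1]$ be the densities of the marginals of $\gamma_k$. Put $A_k=\{\sum_{j>k}u_j\le1\}$ and $B_k=\{\sum_{j>k}v_j\le1\}$. By Markov's inequality, the complement of $A_k\times B_k$ has $\gamma_k$-measure at most $\eta_k$. Hence the restriction $\gamma_k^\circ$ of $\gamma_k$ to $A_k\times B_k$ has $\int\|f\|d\gamma_k^\circ\ge c$.

By considering the first $k$ with $w\in A_k$, we see that $\sum_ku_k\one_{A_k}\le2$. Likewise $\sum_kv_k\one_{B_k}\le2$. So $\frac12\sum_k\gamma_k^\circ$ is a subcoupling under which $f$ is not integrable. By \eqref{eq:complete}, this is a contradiction.

Uniform integrability follows from $H(\|f\|>R)\le\omega_f(1)/R$. The last claim follows because the positive and negative parts of $H-K$ are subcouplings.
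\end{proof}

\begin{lemma}\label{lem:cont}
Let $f$ be uniformly integrable over a set $\mathcal K$ of probability measures. Suppose that for each $\epsilon>0$ there is a closed set $C$ such that $f|_C$ is continuous and $K(C)\ge1-\epsilon$ for all $K\in\mathcal K$. Then $K\mapsto\E_Kf$ is weakly continuous on $\mathcal K$.
\end{lemma}

\begin{proof}
Truncate each coordinate of $f$ to $[-R,R]$, and extend it from $C$ to a continuous function with the same bound by Tietze's theorem. The expectation changes by at most a uniform tail term plus $2R\epsilon$. Thus $K\mapsto\E_Kf$ is a uniform limit of continuous maps.
\end{proof}

By Lusin's theorem, Lemma~\ref{lem:cont} applies on $\Pi(\mu,\nu)$ to any function of a coarsening of $w$ and a coarsening of $z$, and in particular to indicators of Borel rectangles.

\begin{lemma}\label{lem:match}
Let $\pi_k\in\Pi(\rho,\rho)$. If $\E_{\pi_k}\delta\to0$, then $\pi_k(a(T)\ne a(T'))\to0$ for every coarsening $a$. Conversely, if this holds for every term $a$ of a generating sequence, then $\E_{\pi_k}\delta\to0$.
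\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:ui} and~\ref{lem:cont}, both quantities are weakly continuous on the compact set $\Pi(\rho,\rho)$. Under either hypothesis, every limit point of $(\pi_k)$ is concentrated on the diagonal, where both quantities vanish.
\end{proof}

\begin{lemma}[Repair]\label{lem:repair}
Let $(F,G)$ be compatible, and let $K$ be a law of $(W,Z,T)$ with marginals $K_1$ on $(W,T)$ and $K_2$ on $(Z,T)$. Some $H\in\cH(F,G)$ satisfies $\TV(H,K)\le\TV(K_1,F)+\TV(K_2,G)$.
\end{lemma}

\begin{proof}
Let $u=d(K_1\wedge F)/dK_1$, $v=d(K_2\wedge G)/dK_2$ and $K^\circ=uvK$. Since $1-uv\le(1-u)+(1-v)$, the mass removed is at most the stated bound. The residuals $F-K_1^\circ$ and $G-K_2^\circ$ are nonnegative and have the same marginal on $\cT$. Couple them conditionally independently given $T$, and add the result to $K^\circ$.
\end{proof}

\section{Proof for Theorem \ref{thm:coarse}}

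Let $m\in M_U$, and choose $H'_k\in\cH'(F,G)$ with $\E_{H'_k}\tilde q\to(m,0)$. Fix a coarsening $a$, and let $K_k$ be the law of $(W,Z,a(T))$ under $H'_k$. Its first marginal is $F^a$. Its second is within $H'_k(a(T)\ne a(T'))$ of $G^a$ in total variation, and this tends to zero by Lemma~\ref{lem:match}. Lemma~\ref{lem:repair} gives $H_k\in\cH(F^a,G^a)$ with $\TV(H_k,K_k)\to0$. Under both laws the distribution of $(W,Z)$ lies in $\Pi(\mu,\nu)$. So Lemma~\ref{lem:ui} gives $\E_{H_k}q\to m$, and $m\in\cl M(F^a,G^a)$.

Conversely, let $m\in\cl M(F^{a_k},G^{a_k})$ for all $k$. Choose a law $H_k\in\cH(F^{a_k},G^{a_k})$ of $(W,Z,S)$ with $\|\E_{H_k}q-m\|\le1/k$. Draw $T$ from the conditional law under $F$ given $W$ and $a_k(T)=S$. Draw $T'$ from the conditional law under $G$ given $Z$ and $a_k(T')=S$. The resulting $H'_k$ lies in $\cH'(F,G)$, and $a_j(T)=a_j(T')$ almost surely for $j\le k$. By Lemma~\ref{lem:match}, $\E_{H'_k}\tilde q\to(m,0)$. \qed

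\section{Proof for Theorem \ref{thm:function}}

Assume (i). By Lemmas~\ref{lem:ui} and~\ref{lem:cont}, $H'\mapsto\E_{H'}\tilde q$ is continuous on the compact set $\cH'(F,G)$. So the infimum in \eqref{eq:crit} is attained, and each $m\in M_U$ satisfies $(m,0)=\E_{H'}\tilde q$ for some $H'$. Under this $H'$ we have $T=T'$ almost surely, so $m\in M$. This proves (ii), which implies (iii).

Now assume (iii). Write $\Pi=\Pi(\mu,\nu)$ and $\Lambda(H)=\E_Hq$, which is bounded on $\Pi$. Fix generating sequences on $\cW$ and $\cZ$. Call the product of two cells of their $l$th terms a rectangle of level $l$, and let $a_l(w,z)$ be the rectangle containing $(w,z)$. The sequence $(a_l)$ is generating on $\cW\times\cZ$.

\medskip\noindent\textbf{Step 1: $\Lambda$ is weakly continuous.}
Fix $H\in\Pi$. Let $(W,Z)\sim H$ and take the link $T=(W,Z)$, with the resulting laws $F$ and $G$. Then $\cH(F,G)$ is a singleton, so $M=\{\Lambda(H)\}$. There is a one-to-one Borel map from $\cW\times\cZ$ into $[0,1]$. By (iii) and the invariance noted after Theorem~\ref{thm:coarse}, $M_U=\{\Lambda(H)\}$.

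Let $H_k\to H$ weakly in $\Pi$, with $\Lambda(H_k)\to m$. It suffices to show $m\in M_U$. Fix $l$. Under $H_k$, the law of $(W,a_l(W,Z))$ has a density bounded by one with respect to the product of $\mu$ and counting measure. Since $H_k$ converges to $H$ on Borel rectangles, these densities converge weakly in $L^2$ to the density of $F^{a_l}$. The same holds for $Z$ and $G^{a_l}$.

By Mazur's lemma, there are convex combinations $\tilde H_k$ of $\{H_j:j\ge k\}$ for which both densities converge in $L^2$, and hence in $L^1$. Also $\Lambda(\tilde H_k)\to m$. Lemmas~\ref{lem:repair} and~\ref{lem:ui} give $m\in\cl M(F^{a_l},G^{a_l})$. As $l$ was arbitrary, Theorem~\ref{thm:coarse} gives $m\in M_U$.

\medskip\noindent\textbf{Step 2: approximation by step functions.}
Working with one coordinate at a time, assume $q$ is scalar. Let $q_l$ be the average of $q$ under $\mu\otimes\nu$ on each rectangle of level $l$, set to zero on null rectangles. By martingale convergence, $q_l\to q$ in $L^1(\mu\otimes\nu)$. The functional $\Lambda_l(H)=\E_Hq_l$ is continuous on $\Pi$ and equals $\Lambda(H^{(l)})$, where
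\[
H^{(l)}\coloneqq\sum_{A\times B\text{ of level }l}H(A\times B)\,\mu(\cdot\mid A)\otimes\nu(\cdot\mid B)\in\Pi .
\]
Every limit point of $(H^{(l)})$ agrees with $H$ on the rectangles of each level, so $H^{(l)}\to H$. By Step 1, $\Lambda_l\to\Lambda$ pointwise and boundedly. By dominated convergence and the Riesz representation theorem, the convergence holds weakly in $C(\Pi)$. Mazur's lemma gives convex combinations $\hat q_l$ of $\{q_j:j\ge l\}$ with
\[
\epsilon_l\coloneqq\sup_{H\in\Pi}|\E_H(\hat q_l-q)|+2\|\hat q_l-q\|_{L^1(\mu\otimes\nu)}\to0 .
\]
For a subcoupling $\gamma$, complete $\gamma/2$ by \eqref{eq:complete}. The added measure is at most $2\,\mu\otimes\nu$, so $|\int(\hat q_l-q)\,d\gamma|\le2\epsilon_l$. Taking for $\gamma$ the restrictions of $H$ to $\{\hat q_l>q\}$ and $\{\hat q_l<q\}$ gives $\sup_H\E_H|\hat q_l-q|\le4\epsilon_l$.

\medskip\noindent\textbf{Step 3: conclusion.}
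Along a subsequence, $\sup_HH(|\hat q_l-q|>2^{-l})<2^{-l}$. By \eqref{eq:cover}, there are sets with $\mu(A_l)+\nu(B_l)\le2^{1-l}$ such that $|\hat q_l-q|\le2^{-l}$ on $A_l^c\times B_l^c$. Given $\epsilon>0$, take $L$ large. By Lusin's theorem, choose compact sets $A\subseteq\bigcap_{l\ge L}A_l^c$ and $B\subseteq\bigcap_{l\ge L}B_l^c$, of measure above $1-\epsilon$, on which all terms of the generating sequences are continuous. On $A\times B$, the function $q$ is a uniform limit of the continuous functions $\hat q_l$. This proves (i). \qed

\section{Proof for Theorem \ref{thm:data}}

\noindent\textbf{Step 1: sufficiency.}
Split $\cT$ into $\{t:F_t(\cW_c)=0\}$, $\cT_c$ and the remainder, discarding null pieces. Conditioning on a piece gives a compatible pair. Assumption~\ref{as:int} holds for it, because a multiple of any coupling of its marginals is a subcoupling of $(\mu,\nu)$.

Take a generating sequence whose first term determines the piece. Then $M$ and each $M(F^{a_k},G^{a_k})$ are weighted Minkowski sums of the corresponding sets for the pieces. Closures of bounded sets and decreasing intersections of compact sets commute with finite sums. By Theorem~\ref{thm:coarse}, $M_U$ decomposes in the same way, so we may treat each piece separately.

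On the two pieces other than $\cT_c$, either $W$ or $Z$ is purely atomic. There the criterion is exact by Theorem~\ref{thm:function} and Remark~\ref{rem:car}. This proves sufficiency in (i).

On $\cT_c$, under the condition in (ii), we may assume $F\ll\mu\otimes\rho$ and $G\ll\nu\otimes\rho$. Given $H_k\in\cH(F^{a_k},G^{a_k})$, define $K_k$ by drawing $T\sim\rho$ and then $(W,Z)$ from $H_k(\cdot\mid S=a_k(T))$. The law of $(W,Z)$ is unchanged. The density of $(W,T)$ under $K_k$ is the conditional expectation, under $\mu\otimes\rho$, of the density of $F$ given $(W,a_k(T))$. By martingale convergence it tends to the density of $F$ in $L^1$. The same holds for $(Z,T)$. By Lemmas~\ref{lem:repair} and~\ref{lem:ui}, $M(F^{a_k},G^{a_k})$ lies within a vanishing distance of $M$. Hence $M_U=\cl M$.

\medskip\noindent\textbf{Step 2: a family of couplings.}
Suppose $\rho(\cT_c)>0$. By the isomorphism theorem for atomless measures (Kechris 1995, Theorem 17.41), there are Borel bijections $u:\cW_c\to\R/\mathbb Z$ and $v:\cZ_c\to\R/\mathbb Z$ that carry the restrictions of $\mu$ and $\nu$ to multiples of Lebesgue measure. For a shift $\sigma$, a countable dense set $\Sigma$ of shifts, and a Borel set $A\subseteq\cW_c$, put
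\begin{gather*}
E_\sigma\coloneqq\{(w,z)\in\cW_c\times\cZ_c:v(z)=u(w)+\sigma\},\qquad E_\Sigma\coloneqq\bigcup_{\sigma\in\Sigma}E_\sigma,\\
m(A)\coloneqq\int\min\{F_t(A),G_t(\cZ_c)\}\,d\rho(t).
\end{gather*}
We claim that for every coarsening $a$, some $H\in\cH(F^a,G^a)$ gives mass at least $m(A)$ to $E_\Sigma\cap(A\times\cZ)$.

Fix a cell $C$. The images of $F((\cdot\cap A)\times C)$ and $G((\cdot\cap\cZ_c)\times C)$ under $u$ and $v$ have Lebesgue densities $f$ and $g$. Enumerate $\Sigma=\{\sigma_j\}$. At stage $j$, transport the density $\min\{f(x),g(x+\sigma_j)\}$ from $x$ to $x+\sigma_j$, and subtract it from $f$ and $g$. Let $U$ and $V$ be the sets on which the two limiting remainders are positive. Then $\mathrm{Leb}(U\cap(V-\sigma))=0$ for all $\sigma\in\Sigma$. This function of $\sigma$ is continuous and has integral $\mathrm{Leb}(U)\mathrm{Leb}(V)$, so one remainder vanishes. The mass transported is therefore $\min\{F(A\times C),G(\cZ_c\times C)\}$. Complete the coupling within each cell by \eqref{eq:complete} and sum over cells. This proves the claim.

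\medskip\noindent\textbf{Step 3: necessity in (i).}
Let $q=\sum_j(1-1/j)\one_{E_{\sigma_j}}$, with the $\sigma_j$ distinct. Every tail of $(\sigma_j)$ is dense. By Step 2, $\sup M(F^a,G^a)\ge m(\cW_c)>0$ for all $a$. Theorem~\ref{thm:coarse} gives $\max M_U\ge m(\cW_c)$. On the other hand, $q<1$ everywhere, $q$ vanishes off $\cW_c\times\cZ_c$, and $H(\cW_c\times\cZ_c)\le m(\cW_c)$ for $H\in\cH(F,G)$. So every element of $M$ is strictly below $m(\cW_c)$.

\medskip\noindent\textbf{Step 4: necessity in (ii).}
By symmetry, suppose $F_t\not\ll\mu$ on a subset of $\cT_c$ of positive measure. Let $N$ be a Borel $(\mu\otimes\rho)$-null set carrying the singular part of $F$, with sections $N_t$. For an atom $w$ of $\mu$, the set $\{t:(w,t)\in N\}$ is $\rho$-null, so we may take $N\subseteq\cW_c\times\cT$. For almost every $t$, we have $\mu(N_t)=0$, and the restriction of $F_t$ to $N_t^c$ is absolutely continuous with respect to $\mu$. Thus $F_t(N_t)>0$ on a subset of $\cT_c$ of positive measure.

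By Fubini's theorem, for Lebesgue-almost every $\sigma$,
\[
G\{(z,t):z\in\cZ_c,\ v(z)-\sigma\in u(N_t)\}=0 .
\]
Choose a countable dense $\Sigma$ among these shifts. Under any $H\in\cH(F,G)$, the event $\{(W,Z)\in E_\Sigma,\ (W,T)\in N\}$ is then null. Hence, for $q=\one_{E_\Sigma\cap(A\times\cZ)}$,
\[
\sup M\le m_0(A)\coloneqq\int\min\{F_t(A\setminus N_t),G_t(\cZ_c)\}\,d\rho(t),
\]
while $\max M_U\ge m(A)$ by Step 2 and Theorem~\ref{thm:coarse}.

It remains to find $A$ with $m_0(A)<m(A)$. Let $A$ range over the preimages under $u$ of dyadic arcs. Take $t\in\cT_c$ with $F_t(N_t)>0$, outside the exceptional null set. The measure $F_t(\cdot\setminus N_t)$ has no atoms in $\cW_c$. So at a sufficiently fine level, every $A$ has $F_t(A\setminus N_t)<G_t(\cZ_c)$, and some $A$ at that level has $F_t(A\cap N_t)>0$. For this $A$, the integrand of $m_0(A)$ is strictly below that of $m(A)$ at $t$. There are countably many arcs, so one $A$ works on a set of positive measure. \qed

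\section{Proof for Theorem \ref{thm:test}}

\noindent\textbf{Part (i).}
Let $\theta\in\Theta_U$, and take a certificate that depends on $t$ through $a$. By \eqref{eq:cert}, $\E_F\phi+\E_G\psi\le\lambda^\top m$ for all $m\in M(F^a,G^a)$. By Theorem~\ref{thm:coarse}, $\E_F\phi+\E_G\psi\le0$. Since $\log(1+x)\le x$, we get $I_r=0$. By independence, $\E e_l\le\exp\{\un(\E_F\phi_l+\E_G\psi_l)\}\le1$ for each admissible certificate. Markov's inequality gives the bound on the size.

Let $\theta\notin\Theta_U$. By Theorem~\ref{thm:coarse} and separation, there are $a$ and $\lambda$ with $\inf\{\lambda^\top m:m\in M(F^a,G^a)\}>0$. Applying \eqref{eq:K} in each cell gives a certificate with $\E_F\phi+\E_G\psi>0$. A small positive multiple of it is $r$-admissible and has $J_r>0$.

\medskip\noindent\textbf{Part (ii).}
We construct a library whose $r$-admissible members have $\sup J_r=I_r$, for every $r$ and every $(F,G)$ allowed by Assumption~\ref{as:lib}. Fix a generating sequence $(a_k)$. Any coarsening $a$ agrees, outside a set of arbitrarily small $\rho$-measure, with a function of some $a_k$ that takes values in the range of $a$. Substituting this function for $a$ in a certificate preserves \eqref{eq:cert} and the bounds on $\phi$ and $\psi$. It changes $J_r$ arbitrarily little. So it suffices to approximate certificates that depend on $t$ through some $a_k$.

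Under (a), replace $\psi$ by $\bar\psi\coloneqq\inf_w\{\lambda^\top q-\phi\}\ge\psi$, which is continuous in $z$. Then replace $\phi$ by $\min_z\{\lambda^\top q-\bar\psi\}\ge\phi$. This does not lower $J_r$. The new pair is a uniform limit of members of the library in Remark~\ref{rem:lib}.

Under (b), we may assume that $\mu_0$ and $\nu_0$ are finite. For each $k$ and each choice of rational upper and lower bounds for $\phi$ and $\psi$, consider the certificates that depend on $t$ through $a_k$ and obey these bounds. They form a subset of a finite product of copies of the separable spaces $L^1(\mu_0)$ and $L^1(\nu_0)$. Choose a countable dense subset, and let the library be the union of these subsets. Convergence in these spaces implies convergence in probability under $F$ and $G$. Bounded convergence then gives the claim.

Now let $r_n\to r$ and $c<I_r$. Choose an $r$-admissible member with $J_r(\phi_l,\psi_l)>c$. It is $r_n$-admissible for large $\un$, and $\un^{-1}\log e_l\to J_r(\phi_l,\psi_l)$ in probability by the law of large numbers. Since $p(\theta)\le2^l/e_l$, we obtain \eqref{eq:rate}. For arbitrary $r_n$, choose a $(1,1)$-admissible member and use $y\log(1+x/y)\ge\log(1+x)$ for $y\ge1$ and $x>-1$. \qed

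\section{Proof for Theorem \ref{thm:converse}}

We first bound an entropy distance by $I_r$. For lower semicontinuous costs, dualities of this kind belong to the entropy--transport theory of Liero, Mielke and Savar\'e (2018). Our cost is only Borel, so we give a proof.

\begin{lemma}\label{lem:dual}
Let Assumptions~\ref{as:comp} and~\ref{as:interior} hold, and let $a$ be a coarsening. Then
\[
V\coloneqq\inf\big\{r_d\KL(F^a\|K_1)+r_v\KL(G^a\|K_2):\E_Kq=0\big\}
\]
is finite and at most $I_r$. Here $K$ ranges over laws of $(W,Z,S)$ with $S$ in the range of $a$, and $K_1,K_2$ are the laws of $(W,S)$ and $(Z,S)$.
\end{lemma}

\begin{proof}
Write $F,G$ for $F^a,G^a$. For a finite measure $F'$, let $D(F\|F')\coloneqq\int\log(dF/dF')\,dF+|F'|-1$, which is infinite unless $F\ll F'$. This quantity is nonnegative and convex in $F'$. Adding a measure to $F'$ raises it by at most the added mass.

\medskip\noindent\textbf{Step 1: a multiplier.}
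Let $V(m)$ be the infimum of $r_dD(F\|K_1)+r_vD(G\|K_2)$ over finite measures $K$ with $\int q\,dK=m$. It is convex. It is finite on $\R^d$: by Assumption~\ref{as:interior}, point masses can be added to an element of $\cH(F,G)$ to reach any $m$. Normalizing $K$ to mass one does not increase the objective, so $V(0)=V$. Let $-\lambda$ be a subgradient at $0$, and put $c\coloneqq\lambda^\top q$. For all finite $K$,
\begin{equation}\label{eq:lag}
r_dD(F\|K_1)+r_vD(G\|K_2)+\textstyle\int c\,dK\ge V .
\end{equation}

\medskip\noindent\textbf{Step 2: dominating measures.}
For each $k$, there is a universally measurable map $z_k$ with $c(w,z_k(w))\le\inf_zc(w,z)+1/k$ (Bertsekas and Shreve 1978, Proposition 7.50). After modification on a $\mu$-null set, it is Borel and satisfies this inequality almost everywhere. Choose $w_k(z)$ symmetrically, and choose points with $c(w_k^\circ,z_k^\circ)\to\inf c$. Let $\mu_1$ be a finite measure that dominates $\mu$, the images of $\nu$ under all $w_k$, and the point masses at all $w_k^\circ$. Define $\nu_1$ symmetrically. Call a measure \emph{dominated} if it is absolutely continuous with respect to the product of $\mu_1$, or of $\nu_1$, with counting measure.

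\medskip\noindent\textbf{Step 3: minimax.}
Put $C\coloneqq2\|c\|_\infty$ and $\bar r\coloneqq\max(r_d,r_v)$. Let $\Phi$ be the set of pairs $(\phi,\psi)$ bounded by $2C+\bar r$ such that $\phi(w,s)+\psi(z,s)\le c(w,z)$ for all $s$, all $w$ outside a $\mu_1$-null set and all $z$ outside a $\nu_1$-null set. This set is convex, bounded and closed under almost everywhere convergence. It is therefore weakly closed in $L^2$ and weak$^*$ compact in $L^\infty$. For dominated finite $F',G'$ with finite divergences, define
\[
L\coloneqq r_dD(F\|F')+r_vD(G\|G')+\textstyle\int\phi\,dF'+\int\psi\,dG' .
\]
We claim that $\sup_\Phi L\ge V$ for each such $(F',G')$.

Let $\Delta_s$ be the mass of $F'$ minus that of $G'$ in cell $s$. In each cell, add a dominated measure of mass $|\Delta_s|$ to the lighter side. Apply \eqref{eq:K} to the balanced measures in each cell, and use \eqref{eq:lag}. For any $\epsilon>0$, this gives a pair in $\Phi$, bounded by $C$, for which $L\ge V-\epsilon-(C+\bar r)\sum_s|\Delta_s|$. Now add $(C+\bar r)\,\mathrm{sign}(\Delta_s)$ to $\phi(\cdot,s)$ and subtract it from $\psi(\cdot,s)$. The pair stays in $\Phi$, and the last term is cancelled. This proves the claim.

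The function $L$ is affine and continuous on the compact convex set $\Phi$, and it is real-valued and convex in $(F',G')$. Under these conditions, the minimax theorem of Fan (1953) permits exchanging the maximum over $\Phi$ with the infimum over $(F',G')$. So one pair $(\phi,\psi)\in\Phi$ has $L\ge V$ for all $(F',G')$.

We must have $\phi\ge-r_d$ almost everywhere for the dominating measure, since otherwise adding mass to $F'$ on $\{\phi<-r_d\}$ sends $L$ to $-\infty$. Likewise $\psi\ge-r_v$. Take $dF'=dF/(1+\phi/r_d+\epsilon)$ and $dG'=dG/(1+\psi/r_v+\epsilon)$. Then
\[
V\le L\le r_d\,\E_F\log(1+\phi/r_d+\epsilon)+r_v\,\E_G\log(1+\psi/r_v+\epsilon).
\]
Letting $\epsilon\downarrow0$ gives $J_r(\phi,\psi)\ge V$.

\medskip\noindent\textbf{Step 4: removal of the null sets.}
Evaluate the inequalities $\phi+\psi\le c$, $\phi\ge-r_d$ and $\psi\ge-r_v$ at the points chosen in Step 2, and let $k\to\infty$. For all $s$, $\mu$-almost all $w$ and $\nu$-almost all $z$,
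\[
\phi(w,s)-r_v\le\inf_{z'}c(w,z'),\qquad\psi(z,s)-r_d\le\inf_{w'}c(w',z),\qquad-r_d-r_v\le\inf c .
\]
Reset $\phi$ to $-r_d$ on a Borel $\mu$-null set containing all exceptional $w$ from Steps 3 and 4. Reset $\psi$ to $-r_v$ in the same way. The three inequalities show that \eqref{eq:cert} now holds everywhere, and $J_r$ is unchanged. For $\epsilon\in(0,1)$, the pair $(1-\epsilon)(\phi,\psi)$ is an $r$-admissible certificate. By concavity its value is at least $(1-\epsilon)V$.
\end{proof}

We now prove the theorem.

\medskip\noindent\textbf{Step 1: the random recalibration.}
For each ball with rational center and radius, take a smooth function that equals one on the ball and vanishes outside the concentric ball of twice the radius. Enumerate these functions as $g_1,g_2,\dots$. Choose $c_l>0$ with $c_l\|g_l\|_{C^l}\le\eta2^{-l}$. Let $\xi_l$ be independent and uniform on the unit ball, and put
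\[
h(t)\coloneqq t+\sum_{l\ge1}c_lg_l(t)\xi_l .
\]
The map $h-\mathrm{id}$ is a smooth contraction with $C^1$ norm at most $\eta$, so $h$ is a recalibration.

The law of $(h(t_1),\dots,h(t_N))$ is continuous in total variation at any tuple of distinct points. To see this, choose indices $l_i$ such that $g_{l_i}$ equals one near $t_i$ and vanishes near the other points. Condition on all the other $\xi_l$. At nearby tuples, the vector equals $(c_{l_i}\xi_{l_i})_{i\le N}$ plus a shift that is continuous in the tuple. Translation is continuous in $L^1$, and dominated convergence removes the conditioning.

\medskip\noindent\textbf{Step 2: null distributions.}
Enumerate the atoms of $\rho$. Let $b_k$ be a coarsening for which the first $k$ atoms are singleton cells and the rest of the ball of radius $k$ is cut into cells of diameter at most $1/k$. The remaining points form one cell. Put $\mathcal I\coloneqq I_{(n_d,n_v)}=\un I_{r_n}$. Lemma~\ref{lem:dual} gives a law of $(W,Z,S)$ with $\E q=0$ whose weighted entropy distance from $(F^{b_k},G^{b_k})$ is at most $\mathcal I+1/k$.

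Extend this law to a law $K^k$ of $(W,Z,T,T')$ as in the proof for Theorem~\ref{thm:coarse}, using versions of the conditional laws that are always supported on the cell $S$. Let $F_k$ and $G_k$ be the laws of $(W,T)$ and $(Z,T')$. By the chain rule,
\begin{equation}\label{eq:klk}
n_d\KL(F\|F_k)+n_v\KL(G\|G_k)\le\mathcal I+1/k .
\end{equation}

Consider the following randomization of a data set. For each validation observation $(Z_j,T'_j)$, draw $T^*_j$ from the conditional law of $T$ given $(Z,T')$ under $K^k$, in a version supported on the cell of $T'_j$. Then draw $h$ independently, and report $(W_i,h(T_i))_i$ and $(Z_j,h(T_j^*))_j$.

Suppose the input is sampled from $(F_k,G_k)$. Given $h$, the output consists of samples from the two marginals of the law of $(W,Z,h(T))$ under $K^k$. That law has $\E q=0$, so the test rejects with probability at most $\alpha$. Let $\beta_k$ be the rejection probability when the input is sampled from $(F,G)$. By \eqref{eq:klk} and the data processing inequality, either $\beta_k\le\alpha$ or $\kl(\beta_k,\alpha)\le\mathcal I+1/k$.

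\medskip\noindent\textbf{Step 3: the limit.}
Condition on a sample from $(F,G)$. Almost surely, any link value that occurs more than once is an atom of $\rho$. For large $k$, the atoms in the sample are not moved by the randomization, and the other link values move by at most $1/k$. By Step 1, the conditional law of the output converges in total variation to that of $(W_i,h(T_i))_i$ and $(Z_j,h(T'_j))_j$. Dominated convergence gives $\beta_k\to\bar\beta$, and \eqref{eq:conv} follows.

\medskip\noindent\textbf{Step 4: the compact continuous case.}
View $T$ and $T'$ in the one-point compactification of $\R^{d_T}$, where the diameters of the cells of $b_k$ tend to zero uniformly. Any weak limit point of $(K^k)$ has $T=T'$ and $\E q=0$. By lower semicontinuity of relative entropy, its marginals satisfy \eqref{eq:klk} with right side $\mathcal I$. Mapping the point at infinity to the origin leaves $F$ and $G$ unchanged and does not increase relative entropy. The resulting pair satisfies the null hypothesis, and data processing gives \eqref{eq:conv} with $h=\mathrm{id}$. \qed

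\section{Proofs for Corollaries \ref{cor:opt} and \ref{cor:sub} and Proposition \ref{prop:ext}}

\begin{proof}[Proof for Corollary \ref{cor:opt}]
In (i), $I_{r_n}=0$ by Theorem~\ref{thm:test}, so the average rejection probability is at most the level. By Fatou's lemma, the lower limit of the rejection probability has mean at most $\alpha$ over $h$. It is therefore at most $\alpha$ for some $h$.

In (ii), we may assume $c>0$. Apply Theorem~\ref{thm:converse} with $\alpha=e^{-c\un}$. We have $\bar\beta\to1$ and $\kl(\bar\beta,\alpha)\ge\bar\beta\log(1/\alpha)-\log2$, so $c\le\limsup I_{r_n}$. For each $\epsilon>0$, eventually $r_n\le(1+\epsilon)r$, and then $I_{r_n}\le(1+\epsilon)I_r$.
\end{proof}

\begin{proof}[Proof for Corollary \ref{cor:sub}]
Validity follows from Theorem~\ref{thm:test}(i). For each $\theta\in\Theta_0$, choose an $r$-admissible member $(\phi_\theta,\psi)$ of the library with $J_r>c$. Choose $\epsilon>0$ such that $(\phi_\theta-\epsilon,\psi)$ has the same two properties. The function $\phi_\theta$ is continuous in $\theta$ in the supremum norm. So on a neighborhood of $\theta$, the product $e_l$ for this member is at least the product formed from $(\phi_\theta-\epsilon,\psi)$. Cover $\Theta_0$ by finitely many such neighborhoods and apply the law of large numbers.

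A valid $p$-value for $\Theta_0$ is valid for each $\theta\in\Theta_0$. The last claim therefore follows from Corollary~\ref{cor:opt}(ii).
\end{proof}

\begin{proof}[Proof for Proposition \ref{prop:ext}]
The set $\cH'(F,\cG)$ is convex, closed and tight, and hence weakly compact. Given $\epsilon>0$, choose a compact $B$ with $G(Z\in B)\ge1-\epsilon$ for all $G\in\cG$. Remark~\ref{rem:car} gives a compact $A$ with $\mu(A)\ge1-\epsilon$ such that $q$ is continuous on $A\times B$. By Lemma~\ref{lem:cont}, $\{\E_{H'}\tilde q:H'\in\cH'(F,\cG)\}$ is compact and convex. By separation, the criterion is nonpositive exactly when this set contains the origin. That happens exactly when some $H'$ has $T=T'$ almost surely and $\E_{H'}q=0$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R., and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27.

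Beiglb\"ock, M., and W. Schachermayer (2011). Duality for Borel measurable cost functions. \emph{Transactions of the American Mathematical Society} 363.

Bertsekas, D. P., and S. E. Shreve (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

Canay, I. A. (2010). EL inference for partially identified models: Large deviations optimality and bootstrap validity. \emph{Journal of Econometrics} 156.

\emph{Doubly-anytime dual optimization for sequential partial identification}. arXiv:2612.42314.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39.

Fan, Y., H. Park, B. Pass, and X. Shi (2025). Partial identification in moment models with incomplete data: A conditional optimal transport approach. arXiv:2503.16098.

Honda, J., and A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{Conference on Learning Theory}.

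Ji, W., L. Lei, and A. Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.

Kellerer, H. G. (1984). Duality theorems for marginal problems. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete} 67.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica} 69.

Larsson, M., A. Ramdas, and J. Ruf (2025). The numeraire e-variable and reverse information projection. \emph{Annals of Statistics} 53.

Li, L. (2026a). Econometric inference with machine-learned proxies: Partial identification via data combination. arXiv:2604.10770, version of April 2026.

Li, L. (2026b). Revision of Li (2026a), dated December 15, 2026.

Li, L. (2026c). Identification and counterfactual analysis in incomplete models with support and moment restrictions. arXiv:2603.07722.

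Li, L., and M. Henry (2025). Finite sample inference in incomplete models. arXiv:2204.00473.

Liero, M., A. Mielke, and G. Savar\'e (2018). Optimal entropy-transport problems and a new Hellinger--Kantorovich distance between positive measures. \emph{Inventiones Mathematicae} 211.

Lin, S., Z. Gao, J. Blanchet, and P. Glynn (2025). Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.

Ram, A., M. Larsson, J. Ruf, and A. Ramdas (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

Shah, R. D., and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48.

Vershik, A. M., P. B. Zatitskiy, and F. V. Petrov (2014). Virtual continuity of measurable functions and its applications. \emph{Russian Mathematical Surveys} 69. arXiv:1410.0898.

Waudby-Smith, I., and A. Ramdas (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B} 86.

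\endgroup
\end{document}
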